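# Error Entropy in Classification Problems: Global Minima and Their Probability of Error

Claude

*Autonomous unpublished manuscript*

**For two classes on the real line, the optimal data split is known to be a critical point of the Shannon error entropy when the two class error probabilities are equal. This letter passes from critical points to global minima. For two equiprobable classes whose error trade-off is nowhere better than the gaussian one, we prove that an optimal rule with equal class errors is a global entropy minimum exactly when its probability of error is at most 0.22709…. For two gaussian classes with common covariance, in any dimension, the Bayes rule minimizes the entropy among all rules exactly when the priors are equal and the Mahalanobis distance is at least 1.4969…. We then treat $K$ classes with one-hot targets and arbitrary distributions, the largest prior being bounded away from one. As the Bayes error $P^*$ tends to zero, the worst-case excess error of a global entropy minimizer is $(1+o(1))P^*\log K/\log(K/P^*)$, uniformly in $K$. In this limit the minimizer is within a factor of two of the Bayes error, and the factor is sharp.**

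## 1 Introduction

Error entropy minimization (EEM) trains a system by concentrating the distribution of the difference between target and output. It was developed for adaptive systems by Erdogmus and Principe (2002). In classification, a concentrated error need not be an infrequent one, so one has to ask when EEM selects the optimal classifier.

Silva, Felgueiras, Alexandre, and Marques de Sá (2006) studied this question for univariate splits between two classes. Their main result (their theorem 3) is that the optimal split, or Stoller split, is a critical point of the error entropy if the two class error probabilities agree there. From the second derivative they found that, for gaussian classes, this point changes from a local maximum to a local minimum at the normalized distance 1.4052. They obtained a global result for uniform classes. Later work considered perceptrons with continuous output (Silva, Marques de Sá, & Alexandre, 2010) and carried the critical point analysis over to perceptrons with threshold output (Marques de Sá, Silva, Santos, & Alexandre, 2013). The attraction of EEM to constant outputs has also been noted (see Li, Chen, Yoshimura, & Koike, 2019). For general functions of the confusion matrix, Ramaswamy, Narasimhan, and Agarwal (2015) showed, under regularity assumptions, that an optimal rule solves a cost-sensitive problem. The costs, however, depend on the unknown optimum.

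These results do not decide whether a critical point is the global minimum, even for gaussian classes. Nor do they say how much accuracy is lost when it is not. We address both questions. Theorem 2 gives a sharp condition for a global minimum in a large family of two-class problems with equal priors. Theorems 3 and 4 bound the loss for any number of classes and determine its worst case for small Bayes error. To our knowledge, these results are new.

Section 2 sets up the problem and gives the $K$-class form of the critical point condition. Section 3 deals with two classes and section 4 with any number of classes. Section 5 discusses the results and their limits.

## 2 The Classification Problem

The input $X$ takes values in any measurable space. The class $T\in\{1,\dots,K\}$, $K\ge2$, has priors $p_i$ and posteriors $\eta_i(x)$. A *rule* is a measurable map $g$ from inputs to classes, and it is *trivial* if $g(X)$ is almost surely constant. Put

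$$C_{ij}(g)=\Pr(T=i,\ g(X)=j),\qquad P(g)=\sum_{i\ne j}C_{ij}(g).$$

A Bayes rule $g^*$ selects a largest posterior, and $P^*=P(g^*)$.

The error variable is $E=\mathbf e_T-\mathbf e_{g(X)}$, where the $\mathbf e_i$ are the unit vectors. For $K=2$ this is a relabeling of the three-valued error of Silva et al. (2006). Logarithms are natural, $0\log0=0\cdot\infty=0$, and $h(t)=-t\log t-(1-t)\log(1-t)$. The Shannon entropy of $E$ is

$$H(g)=h(P(g))+S(g),\qquad S(g)=\sum_{i\ne j}C_{ij}(g)\log\frac{P(g)}{C_{ij}(g)}.\tag{2.1}$$

An *EEM rule* minimizes $H$ among all rules. By Gibbs' inequality,

$$S(g)=\min_\nu\sum_{i\ne j}C_{ij}(g)\log\frac1{\nu_{ij}},\tag{2.2}$$

where $\nu$ ranges over nonnegative off-diagonal arrays of total mass at most one. Hence $S$ is nondecreasing and superadditive as a function of the array $(C_{ij})_{i\ne j}$.

**Definition 1.** *A rule is balanced if all $C_{ij}$ with $i\ne j$ are equal. A rule $g^\circ$ is stationary if, for every rule $g$, the entropy along the segment $(1-t)C(g^\circ)+tC(g)$ has nonnegative right derivative at $t=0$.*

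The following is the $K$-class counterpart of the condition of Silva et al. (2006). Its proof uses the linearization idea of Ramaswamy et al. (2015).

**Theorem 1.** *Suppose that the support of $\eta(X)$ contains a neighborhood of $(1/K,\dots,1/K)$ in the probability simplex. Then $g^*$ is stationary if and only if it is balanced. If $g^*$ is an EEM rule, it is balanced.*

**Proof.** See appendix B.

## 3 EEM Rules for Two Classes

### 3.1 Global Minima of the Error Entropy

Let $K=2$. A balanced rule with probability of error $P$ has entropy

$$\psi(P)=h(P)+P\log2 .$$

This function is strictly increasing on $[0,1/2]$. Define $P_c$ in that interval by

$$\psi(P_c)=\log2,\qquad P_c=0.22709\ldots\tag{3.1}$$

Let $\varphi$ and $\Phi$ be the standard gaussian density and distribution function. Put $Q=1-\Phi$, $\Lambda=-\log Q$, $\lambda=\Lambda'=\varphi/Q$, and $m_c=Q^{-1}(P_c)$. One has $\lambda'(z)=\lambda(z)(\lambda(z)-z)$. We use the inequalities of Sampford (1953):

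$$0<\lambda'(z)<1,\qquad\lambda''(z)>0\qquad(z\in\mathbb R).\tag{3.2}$$

Write $a=\Pr(g(X)\ne T\mid T=1)$ and $b=\Pr(g(X)\ne T\mid T=2)$. With equal priors, $H(g)$ is the entropy of $(a/2,b/2,W/2)$, where $W=2-a-b$. Let $G(m,x)$ be its value at

$$a=Q(m+x),\qquad b=Q(m-x).$$

This is the entropy of a split at $x$ between unit-variance gaussian classes centered at $\pm m$. It is even in $x$, and $G(m,0)=\psi(Q(m))$.

With $A=\log(W/a)$ and $B=\log(W/b)$, differentiation gives

$$2\,\partial_xG=\varphi(m-x)B-\varphi(m+x)A=\varphi(m+x)\,(e^{2mx}B-A),\tag{3.3}$$

$$2\,\partial_mG=-\varphi(m+x)A-\varphi(m-x)B.\tag{3.4}$$

For $m>0$ we have $W>1$, so $A,B>0$ and $G$ is strictly decreasing in $m$. Also, $W$ decreases in $|x|$, because $\partial_xW=\varphi(m+x)-\varphi(m-x)$.

**Lemma 1.** *For all $m>0$ and $x\ne0$,*

$$G(m,x)>\min\{G(m,0),\ \log2\}.$$

**Proof.** Appendix A proves the case $m=m_c$, namely $G(m_c,x)>\log2$ for $x\ne0$. The case $m<m_c$ follows by monotonicity in $m$.

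For $m\ge m_c$, put $\Gamma(m,x)=G(m,x)-G(m,0)$. We claim that

$$x>0\ \text{ and }\ \partial_x\Gamma=0\quad\Longrightarrow\quad\partial_m\Gamma>0.\tag{3.5}$$

At such a point, $\varphi(m+x)A$ and $\varphi(m-x)B$ are equal, so both equal their geometric mean $\varphi(m)e^{-x^2/2}\sqrt{AB}$. Let $L$ be the common value of $A$ and $B$ at $(m,0)$. Since $Q(m)<1/4$, we have $L>\log6>1$. Equation 3.4 gives

$$\partial_m\Gamma=\varphi(m)\left(L-e^{-x^2/2}\sqrt{AB}\right).$$

As $W$ is largest at $x=0$ and $\Lambda''<1$,

$$\sqrt{AB}\le\frac{A+B}2=\log W+\frac{\Lambda(m+x)+\Lambda(m-x)}2\le L+\frac{x^2}2<Le^{x^2/2}.$$

This proves the claim.

Now suppose that $\Gamma(M,x_0)\le0$ for some $M>m_c$ and $x_0>0$. The function $\Gamma$ extends continuously to the compact set $[m_c,M]\times[0,\infty]$, with $\Gamma(m,\infty)=\log2-\psi(Q(m))$. It is nonnegative on the three sides $m=m_c$, $x=0$, and $x=\infty$. Its minimum is therefore attained at a point with $m>m_c$ and $0<x<\infty$; if the minimum is zero, take $(M,x_0)$. There $\partial_x\Gamma=0$ and $\partial_m\Gamma\le0$, contradicting implication 3.5. ∎

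To use the lemma for other distributions, we compare rules by the sensitivity index of signal detection theory (Green & Swets, 1966),

$$d'(g)=Q^{-1}(a)+Q^{-1}(b).$$

**Theorem 2.** *In a two-class problem, let $\mathcal F$ be any family of rules that contains the constant rules. Let $g^\circ\in\mathcal F$ be balanced, with probability of error $P^\circ\in(0,1/2)$.*

*(i) If $P^\circ>P_c$, then $g^\circ$ does not minimize $H$ over $\mathcal F$.*

*(ii) Suppose that the priors are equal and that every nontrivial $g\in\mathcal F$ satisfies*

$$0<a,b<1\quad\text{and}\quad d'(g)\le d'(g^\circ).\tag{3.6}$$

*Then $g^\circ$ minimizes the probability of error over $\mathcal F$, and*

$$\min_{g\in\mathcal F}H(g)=\min\{\psi(P^\circ),\log2\}.$$

*The minimizers of $H$ are exactly the rules with $a=b=P^\circ$ when $P^\circ<P_c$, the trivial rules when $P^\circ>P_c$, and both kinds when $P^\circ=P_c$. In particular, $g^\circ$ is a global minimum if and only if $P^\circ\le P_c$.*

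**Proof.** A trivial rule has entropy $h(p_1)\le\log2$, while $H(g^\circ)=\psi(P^\circ)$. This gives (i).

In (ii), trivial rules have entropy $\log2$ and probability of error $1/2$. Put $m=Q^{-1}(P^\circ)>0$, so that $d'(g^\circ)=2m$. For a nontrivial $g$, define $x$ by $a=Q(m+x)$. Condition 3.6 says that $b\ge Q(m-x)$. Thus $a+b\ge Q(m+x)+Q(m-x)\ge2Q(m)$, that is, $P(g)\ge P^\circ$.

If $a+b\ge1$, the probabilities $a/2$ and $b/2$ lie in $(0,1/2)$, and $W/2\le1/2$. Hence $H(g)>\log2$.

In the region $a+b<1$, the entropy has derivative $\frac12\log(W/b)>0$ with respect to $b$. Hence $H(g)\ge G(m,x)$, with equality only if $b=Q(m-x)$. By lemma 1, $H(g)>\min\{\psi(P^\circ),\log2\}$ unless $a=b=P^\circ$. It remains to compare $\psi(P^\circ)$ with $\log2$, which equation 3.1 does. ∎

Condition 3.6 says that no rule in $\mathcal F$ trades one error for the other better than is possible for gaussian classes with Bayes error $P^\circ$. The same comparison of trade-off curves underlies gaussian differential privacy (Dong, Roth, & Su, 2022).

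### 3.2 Global Minima for Some Distributions

#### 3.2.1 The Case of Gaussian or Heavier Tails

Let $F$ be a continuous, strictly increasing distribution function on $\mathbb R$, symmetric about zero. It is at least as heavy-tailed as the gaussian, in the order of van Zwet (1964), if $\zeta=\Phi^{-1}\circ F$ is concave on $[0,\infty)$. Van Zwet's examples include the logistic, Laplace, and Cauchy distributions.

**Corollary 1.** *For such an $F$ and $d>0$, consider equiprobable classes with distribution functions $F(x+d/2)$ and $F(x-d/2)$. Among all splits, including the constant rules, the Stoller split at zero is the unique entropy minimizer if $F(-d/2)<P_c$. If $F(-d/2)>P_c$, only the constant rules are minimizers.*

**Proof.** The split at $s$ with class 1 on the left has $d'=\zeta(d/2+s)+\zeta(d/2-s)>0$. If $|s|\le d/2$, concavity gives $d'\le2\zeta(d/2)$. If $|s|>d/2$, oddness and concavity give

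$$d'=\zeta(|s|+d/2)-\zeta(|s|-d/2)\le\zeta(d)\le2\zeta(d/2).$$

Exchanging the labels changes the sign of $d'$. So condition 3.6 holds with $g^\circ$ the split at zero. ∎

The turning point for a local minimum depends on the shape of $F$. The threshold for a global minimum, expressed as a probability of error, is the same throughout this family.

#### 3.2.2 The Multivariate Gaussian Case

**Corollary 2.** *Consider two gaussian classes in $\mathbb R^n$ with positive priors, a common nonsingular covariance, and Mahalanobis distance $d>0$. The Bayes rule is an EEM rule if and only if*

$$p_1=p_2\quad\text{and}\quad d\ge2m_c=1.4969\ldots$$

*If $p_1=p_2$ and $d<2m_c$, the EEM rules are exactly the trivial rules.*

**Proof.** The log-likelihood ratio is a nonconstant affine function of the input, so theorem 1 applies. With $m=d/2$, the Bayes rule has $a=Q(m+x)$ and $b=Q(m-x)$, where $p_1\varphi(m+x)=p_2\varphi(m-x)$. If it is an EEM rule, then also $p_1a=p_2b$. Dividing gives $\lambda(m+x)=\lambda(m-x)$, so $x=0$ and $p_1=p_2$.

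Now let $p_1=p_2$. The class distributions have the same null sets, so every nontrivial rule has $0<a,b<1$. The Neyman-Pearson lemma gives $d'(g)\le d=d'(g^*)$. Apply theorem 2 to the family of all rules. ∎

Between the turning value 1.4052 of Silva et al. (2006) and $2m_c$, the Stoller split is thus a local minimum but not a global one.

#### 3.2.3 The Triangular Case

Condition 3.6 cannot simply be omitted. By equation 4.11 of Silva et al. (2006), the balanced Stoller split between two translated triangular classes is a local entropy maximum when $P^*>2/(e^2+2)=0.2130\ldots$ This range includes values below $P_c$.

## 4 EEM Rules for Any Number of Classes

### 4.1 Bounds on the Probability of Error

We now allow any $K$ and any distribution, and write $\kappa=\log K$. Counting error values, as in Fano's inequality, shows that an EEM rule satisfies

$$h(P(g))\le h(P^*)+P^*\log(K(K-1)).$$

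This says nothing when $K$ is large. We do better by describing the errors of a competing rule through the errors of $g$ itself.

Fix a rule $g$ with $P=P(g)>0$. At an input $x$, write $\beta=g^*(x)$ and $\gamma=g(x)$, and put

$$\varepsilon=1-\eta_\beta,\qquad r=\eta_\beta-\eta_\gamma\ge0.$$

Taking expectations over $X$, we have $\mathbb E\varepsilon=P^*$ and $\mathbb Er=P-P^*$. For $i\ne j$, put $\mu_{ij}=C_{ij}(g)/P$ and $s_{ij}=-\log\mu_{ij}\ge0$, and let $\mu_i=\sum_{j\ne i}\mu_{ij}$. Then

$$S(g)=\mathbb E\sum_{i\ne\gamma}\eta_i\,s_{i\gamma}.\tag{4.1}$$

On $\{g\ne g^*\}$, let $J=s_{\beta\gamma}$. It is integrable there, by equation 4.1 and $\eta_\beta\ge1/K$.

**Lemma 2.** *One has*

$$S(g^*)\le S(g)+\kappa P^*.\tag{4.2}$$

*If $D\subseteq\{g\ne g^*\}$ is measurable, and $g_D$ equals $g^*$ on $D$ and $g$ elsewhere, then*

$$S(g_D)\le S(g)+P(g_D)\log4+\mathbb E\big[(\varepsilon\min\{J,\kappa\}-rJ)\,I_D\big].\tag{4.3}$$

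**Proof.** The array $\nu_{ik}=(\mu_i+\mu_{ki})/K$, $i\ne k$, has total mass $((K-1)+1)/K=1$. For $i\notin\{\beta,\gamma\}$ we have $\nu_{i\beta}\ge\mu_{i\gamma}/K$. If $\gamma\ne\beta$, we also have $\nu_{\gamma\beta}\ge\mu_{\beta\gamma}/K$ and $\eta_\gamma\le\eta_\beta$. Therefore

$$\sum_{i\ne\beta}\eta_i\log\frac1{\nu_{i\beta}}\le\kappa\varepsilon+\sum_{i\ne\gamma}\eta_is_{i\gamma}.$$

Taking expectations and using equation 2.2 proves inequality 4.2.

For inequality 4.3, use instead

$$\nu_{ik}=\tfrac14\left(\mu_{ik}+\mu_{ki}+\mu_i\mu_k+\mu_i/K\right),$$

whose total mass is at most one. There are three kinds of error of $g_D$:

1. Off $D$, for $i\ne\gamma$, the first term gives $-\log(4\nu_{i\gamma})\le s_{i\gamma}$.
2. On $D$, the second term gives $-\log(4\nu_{\gamma\beta})\le J$.
3. On $D$, for $i\notin\{\beta,\gamma\}$, the last two terms give $-\log(4\nu_{i\beta})\le s_{i\gamma}+\min\{J,\kappa\}$, since $\mu_i\ge\mu_{i\gamma}$ and $\mu_\beta\ge\mu_{\beta\gamma}$.

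Weight these bounds by the posteriors and subtract the integrand of equation 4.1. The result is at most zero off $D$. On $D$ it is at most

$$\eta_\gamma J+(\varepsilon-\eta_\gamma)\min\{J,\kappa\}-\eta_\beta J\le\varepsilon\min\{J,\kappa\}-rJ.$$

The factor 4 contributes $P(g_D)\log4$ in equation 2.2. ∎

**Theorem 3.** *Let $g$ be an EEM rule with $P=P(g)\in(0,1/2)$, and put $\ell=\log((1-P)/P)$. Then*

$$P-P^*\le P^*\min\left\{\frac{\kappa}{\ell},\ \ \frac{\kappa}{\kappa+\ell}+\frac3\ell\right\}.\tag{4.4}$$

**Proof.** We have $h'(P)=\ell$. For every rule $\tilde g$, concavity of $h$ and $H(g)\le H(\tilde g)$ give

$$\ell\,(P-P(\tilde g))\le h(P)-h(P(\tilde g))\le S(\tilde g)-S(g).\tag{4.5}$$

Taking $\tilde g=g^*$ and using inequality 4.2 gives the first bound.

For the second, put $\theta=\kappa/(\kappa+\ell)$ and $D=\{r>\theta\varepsilon\}$. Then $P-P(g_D)=\mathbb E[rI_D]$ and $P(g_D)\le(1+\theta)P^*\le2P^*$. On $D$,

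$$\varepsilon\min\{J,\kappa\}-rJ\le(\varepsilon-r)\min\{J,\kappa\}\le(1-\theta)\kappa\varepsilon=\theta\ell\varepsilon.$$

Inequalities 4.3 and 4.5 now yield $\ell\,\mathbb E[(r-\theta\varepsilon)I_D]\le2P^*\log4\le3P^*$. Finally,

$$P-P^*-\theta P^*=\mathbb E[r-\theta\varepsilon]\le\mathbb E[(r-\theta\varepsilon)I_D]\le3P^*/\ell.\qquad∎$$

### 4.2 The Worst Case

Some restriction is needed to exclude $P\ge1/2$. If $X$ is constant, all rules have the same entropy, including one that always outputs a rare class. For small $P^*$, it suffices that no class has prior close to one.

Fix $\bar p\in[1/2,1)$. Let $\Delta(K,P^*)$ be the supremum of $P(g)-P^*$ over all $K$-class problems with Bayes error $P^*$ and all priors at most $\bar p$, and over all their EEM rules $g$.

**Theorem 4.** *For fixed $\bar p$, as $P^*\to0$,*

$$\Delta(K,P^*)=\frac{P^*\log K}{\log(K/P^*)}\left(1+O\!\left(\frac1{\sqrt{\log(1/P^*)}}\right)\right)\tag{4.6}$$

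*uniformly in $K\ge2$. Moreover, for every $K\ge2$ and $0<P^*\le1/4$, there is a problem with Bayes error $P^*$, equal priors, and a balanced Bayes rule in which every EEM rule has excess error at least*

$$R=\frac{P^*\log K}{\log(eK/P^*)}.\tag{4.7}$$

**Proof.** *Upper bound.* Let $0<P^*<1/51$, and let $g$ be an EEM rule. Take $D=\{r>\varepsilon\}$, so that $P(g_D)\le2P^*$. From $H(g)\le H(g_D)$ and inequality 4.3,

$$h(P)+\mathbb E[(r-\varepsilon)J\,I_D]\le h(2P^*)+2P^*\log4<h(3P^*).\tag{4.8}$$

The last step uses $h'(3P^*)>\log16$. Hence $P<3P^*$ or $P>1-3P^*$.

In the second case, $J\ge\log((1-3P^*)/\bar p)$, because $C_{ij}(g)\le\bar p$. Also, $\mathbb E[(r-\varepsilon)I_D]\ge P-2P^*\ge1-5P^*$. Inequality 4.8 then implies

$$(1-5P^*)\log\frac{1-3P^*}{\bar p}<h(3P^*),$$

which is false once $P^*$ is below a constant depending only on $\bar p$.

For such $P^*$ we have $P<3P^*$. Theorem 3 applies with $\ell\ge\ell_0-\log4$, where $\ell_0=\log(1/P^*)$. Divide its two bounds by $P^*\kappa/(\kappa+\ell_0)$. The quotients are

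$$\frac{\kappa+\ell_0}{\ell}\qquad\text{and}\qquad\frac{\kappa+\ell_0}{\kappa+\ell}+\frac3\ell\left(1+\frac{\ell_0}\kappa\right).$$

The first is at most $1+O(\ell_0^{-1/2})$ when $\kappa\le\sqrt{\ell_0}$. The second is at most $1+O(\ell_0^{-1/2})$ when $\kappa>\sqrt{\ell_0}$.

*Lower bound.* Since $\log(eK/P^*)\le(1+1/\ell_0)\log(K/P^*)$, it suffices to prove the last assertion of the theorem. Note that $R<P^*$, so $P^*+R<1/2$.

Let $X=(Z,U)$, where $U$ is uniform on $\{1,\dots,K\}$ and $Z\in\{0,1\}$ is independent of $U$, with

$$\Pr(Z=1)=(P^*+R)\frac K{K-1}.$$

If $Z=0$, let $T=U$. If $Z=1$, let $T=U$ with probability $R/(P^*+R)$, and otherwise draw $T$ uniformly and independently from all $K$ classes. The priors are equal. The Bayes rule outputs $U$, is balanced, and has error $P^*$. EEM rules exist because there are finitely many rules.

The rule $g_0$ that outputs $U$ when $Z=0$ and 1 when $Z=1$ has

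$$H(g_0)=h(P^*+R)+(P^*+R)\log(K-1).$$

We show that $H(g)>H(g_0)$ whenever $P(g)<P^*+R$. Correcting $g$ on $\{Z=0\}$ increases no $C_{ij}$ with $i\ne j$. As $P(g)<1/2$, it increases neither $P$ nor $H$. So we may assume that $g(0,k)=k$ for all $k$.

Let $z$ be the number of $k$ with $g(1,k)\ne k$, and let $n_j$ be the fraction of $k$ with $g(1,k)=j$. Then

$$C_{ij}(g)=\frac{P^*n_j}{K-1}+\frac{R\,I_{\{g(1,i)=j\}}}{K-1}\qquad(i\ne j).$$

Thus $P(g)=P^*+yR$, where $y=z/(K-1)<1$. Superadditivity of $S$ gives

$$S(g)\ge P^*\Big(\log(K-1)-\sum_jn_j\log n_j\Big)+yR\log z,$$

with the last term equal to zero if $z=0$.

Any $t$ of the $n_j$ sum to at most $(z+t)/K$. So $(n_j)$ is majorized by the probability vector $((z+1)/K,1/K,\dots,1/K,0,\dots,0)$. Schur concavity of entropy, followed by convexity of $(z+1)\log(z+1)$ on $[0,K-1]$, gives

$$-\sum_jn_j\log n_j\ge\kappa-\frac{z+1}K\log(z+1)\ge(1-y)\kappa.$$

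Since $y\log y\ge y-1$, we have $y\log z\ge y\log(K-1)-(1-y)$. Concavity of $h$ gives $h(P^*+R)-h(P^*+yR)\le(1-y)R\log(1/P^*)$. Combining these bounds,

$$H(g)-H(g_0)\ge(1-y)\left(P^*\kappa-R\log\frac{e(K-1)}{P^*}\right)>0,$$

by equation 4.7. ∎

The ratio $\log K/\log(K/P^*)$ is less than one and tends to one as $K\to\infty$. This gives the following.

**Corollary 3.** *For fixed $\bar p$, the supremum of $P(g)/P^*$ over all $K$, all problems with Bayes error $P^*$ and priors at most $\bar p$, and all EEM rules $g$ tends to 2 as $P^*\to0$.*

The same factor appears, for a different reason, in the nearest neighbor bound of Cover and Hart (1967).

## 5 Discussion and Conclusions

Equality of the class errors makes the optimal rule a critical point of the error entropy. Theorem 2 shows what else is needed for EEM to select it. With two classes, its probability of error must not exceed $P_c$. With equal priors and condition 3.6, this is also sufficient, and the global minimizer jumps at $P_c$ from the optimal rule to a constant one. For gaussian classes at $d=1.5$, the optimal split improves on a constant rule by less than 0.001 in entropy. This may help to explain the difficulty that Silva et al. (2006) met in their experiment at that distance.

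For general distributions, balance does not make the Bayes rule a global minimum. The problems that attain the worst case in theorem 4, to leading order, have balanced Bayes rules. The loss is nevertheless controlled. With the largest prior bounded away from one, the worst-case ratio $P(g)/P^*$ tends to one as $P^*\to0$ exactly when $\log K=o(\log(1/P^*))$, and its upper limit never exceeds two.

All of these results concern the true distribution of a discrete error. They do not cover entropy estimates from samples or continuous outputs. We have also not determined the exact value of $\Delta(K,P^*)$ at a fixed $P^*$.

## Appendix A: A Result on the Gaussian Error Entropy

**Lemma 3.** *$G(m_c,x)>\log2$ for all $x>0$.*

**Proof.** We use $Q(-z)=1-Q(z)$ and the following standard values, rounded to five decimals. All numerical bounds below allow for this rounding.

| $z$ | 0.10 | 0.25 | 0.75 | 1.40 | 1.75 | 2.25 |
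|---|---|---|---|---|---|---|
| $\varphi(z)$ | 0.39695 | 0.38667 | 0.30114 | 0.14973 | 0.08628 | 0.03174 |
| $Q(z)$ | 0.46017 | 0.40129 | 0.22663 | 0.08076 | 0.04006 | 0.01222 |

We have $\psi(0.2270)<0.6930<\log2<0.6933<\psi(0.2272)$. Also, $Q(0.75)<0.2270$ and $Q(0.748)>Q(0.75)+0.002\,\varphi(0.75)>0.2272$. Hence

$$0.748<m_c<0.75.\tag{A.1}$$

*The range $0<x\le1$.* We show that $\partial_xG(m_c,x)>0$, which suffices because $G(m_c,0)=\log2$.

By inequalities 3.2, $A-B=\int_{m-x}^{m+x}\lambda(z)\,dz$ is increasing in $m$ and convex in $x\ge0$. It vanishes at $x=0$. So at $m=m_c$,

$$A-B\le x\log\frac{Q(-0.25)}{Q(1.75)}<2.71\,x.\tag{A.2}$$

Let $B_0(x)=\log W_0(x)+\Lambda(0.75-x)$, where the subscript denotes evaluation at $m=0.75$. On $[0,1]$ we have $W_0\ge W_0(1)>1.36$, $|W_0'|\le\varphi(0)<0.4$, and $|W_0''|\le2\varphi(1)<0.49$. Therefore

$$B_0''\ge\lambda'(-0.25)-\frac{0.49}{1.36}-\left(\frac{0.4}{1.36}\right)^2>0.57-0.37-0.09>0.$$

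So $B_0$ lies above its tangent at $x=0.65$. There $W_0=2-Q(1.4)-Q(0.1)$, and

$$B_0=\log\frac{W_0}{Q(0.1)}>1.1539,\qquad-B_0'=\lambda(0.1)+\frac{\varphi(0.1)-\varphi(1.4)}{W_0}\in(1.032,\,1.033).$$

Thus $B_0(x)\ge1.8247-1.033x$ on $[0,1]$. For $m_c\le m\le0.75$,

$$\partial_mB=\lambda(m-x)+\frac{\varphi(m+x)+\varphi(m-x)}W<\lambda(0.75)+0.8<2.2.$$

By inequality A.1, it follows that $B\ge1.82-1.033x>0$ at $m=m_c$. With $c=1.496<2m_c$, we obtain

$$\frac{(e^{2m_cx}-1)B}x\ge N(x):=(1.82-1.033x)\,\frac{e^{cx}-1}x .$$

For $n\ge1$, the coefficient of $x^n$ in $N$ is

$$\frac{c^n}{n!}\left(\frac{1.82\,c}{n+1}-1.033\right).$$

It is negative for all $n\ge2$, so $N$ is concave on $[0,1]$. Both $N(0)=1.82c$ and $N(1)=0.787(e^c-1)$ exceed 2.72, so $N>2.72$ on $[0,1]$. Together with inequality A.2, this gives $e^{2m_cx}B>A$. By equation 3.3, $\partial_xG(m_c,x)>0$.

*The range $x\ge1$.* Since $G$ decreases in $m$, it suffices to treat $m=0.75$. Put $y=x-0.75\ge0.25$ and $u=Q(y)$. Then $a=Q(y+1.5)$, $b=1-u$, and $1\le W\le1+u$. With $k(t)=t\log t-t+1$, the identity $a+b+W=2$ gives

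$$2(G-\log2)=a(1-\log a)-k(b)-k(W).$$

As $k$ increases on $[1,\infty)$ and $u\le Q(0.25)$,

$$k(b)+k(W)\le k(1-u)+k(1+u)=\sum_{n\ge1}\frac{u^{2n}}{n(2n-1)}\le u^2\left(1+\frac{u^2}{6(1-u^2)}\right)<1.04\,u^2.$$

It remains to show that

$$V(y)=\frac{Q(y+1.5)\,(1+\Lambda(y+1.5))}{Q(y)^2}$$

exceeds 1.04 for $y\ge0.25$. The table gives $V(0.25)>1.048$, and

$$(\log V)'=\big[2\lambda(y)-\lambda(y+1.5)\big]+\frac{\lambda(y+1.5)}{1+\Lambda(y+1.5)}.$$

The bracket increases for $y\ge0$, since its derivative exceeds $2\lambda'(0)-1=4/\pi-1>0$. It is greater than $-0.23$ at $y=0.25$ and greater than $0.05$ at $y=0.75$. The last term is always positive, and on $[0.25,0.75]$ it is at least $\lambda(1.75)/(1+\Lambda(2.25))>0.39$. So $V$ increases on $[0.25,\infty)$, which completes the proof. ∎

## Appendix B: Proof of Theorem 1

**Proof.** Let $\mathbf u=(1/K,\dots,1/K)$. Choose a relatively open neighborhood $O$ of $\mathbf u$ that lies in the support of $\eta(X)$ and in the interior of the simplex. Let $O_j$ be the part of $O$ where coordinate $j$ is strictly largest. Each $O_j$ has positive probability, so every $C_{ij}(g^*)$ is positive.

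Put $L_{jj}=0$ and $L_{ij}=\log\big((1-P^*)/C_{ij}(g^*)\big)$ for $i\ne j$. At $g^*$, the derivative in definition 1 is

$$\delta(g)=\sum_{i,j}L_{ij}\big(C_{ij}(g)-C_{ij}(g^*)\big).$$

Concavity of entropy gives $H(g)-H(g^*)\le\delta(g)$. So if $g^*$ is an EEM rule, it is stationary.

If $g^*$ is balanced, then $C_{ij}(g^*)=P^*/(K(K-1))<1-P^*$ for $i\ne j$, since $P^*\le1-1/K$. The off-diagonal $L_{ij}$ then have a common positive value. Hence $\delta(g)$ is a positive multiple of $P(g)-P^*\ge0$, and $g^*$ is stationary.

Conversely, let $g^*$ be stationary. Then $g^*(X)$ almost surely minimizes $\sum_i\eta_i(X)L_{ij}$ over $j$, since otherwise the pointwise minimizer would have $\delta<0$. Fix $j\ne k$ and consider the linear form $f(\eta)=\sum_i\eta_i(L_{ij}-L_{ik})$. By continuity and the support assumption, $f\le0$ on $O_j$ and $f\ge0$ on $O_k$. So $f$ vanishes at every point of $O$ where coordinates $j$ and $k$ are both largest. For small $t>0$, such points include

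$$\mathbf u,\qquad(1-t)\mathbf u+\tfrac t2(\mathbf e_j+\mathbf e_k),\qquad(1+t)\mathbf u-t\,\mathbf e_i\quad(i\ne j,k).$$

Thus $f(\mathbf e_j+\mathbf e_k)=0$ and $f(\mathbf e_i)=0$ for $i\ne j,k$. These equations read $L_{kj}=L_{jk}$ and $L_{ij}=L_{ik}$. The matrix $(L_{ij})$ is therefore symmetric, and its off-diagonal entries are constant along each row. All off-diagonal entries are then equal, and $g^*$ is balanced. ∎

## References

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory, 13*, 21–27.

Dong, J., Roth, A., & Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society B, 84*, 3–37.

Erdogmus, D., & Principe, J. C. (2002). An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. *IEEE Transactions on Signal Processing, 50*, 1780–1786.

Green, D. M., & Swets, J. A. (1966). *Signal detection theory and psychophysics*. New York: Wiley.

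Li, Y., Chen, B., Yoshimura, N., & Koike, Y. (2019). *Restricted minimum error entropy criterion for robust classification*. arXiv:1909.02707.

Marques de Sá, J., Silva, L. M., Santos, J. M., & Alexandre, L. A. (2013). *Minimum error entropy classification*. Berlin: Springer.

Ramaswamy, H. G., Narasimhan, H., & Agarwal, S. (2015). *Consistent classification algorithms for multi-class non-decomposable performance metrics*. arXiv:1501.00287.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics, 24*, 130–132.

Silva, L. M., Felgueiras, C. S., Alexandre, L. A., & Marques de Sá, J. (2006). Error entropy in classification problems: A univariate data analysis. *Neural Computation, 18*, 2036–2061.

Silva, L. M., Marques de Sá, J., & Alexandre, L. A. (2010). The MEE principle in data classification: A perceptron-based analysis. *Neural Computation, 22*, 2698–2728.

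van Zwet, W. R. (1964). *Convex transformations of random variables*. Amsterdam: Mathematisch Centrum.
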